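# Volume Law for Negativity and Squashed Entanglement in the Driven Quantum Symmetric Simple Exclusion Process

Claude

*Autonomous unpublished manuscript*

## Abstract

**Bernard and Hruza showed that the mutual information of the open quantum symmetric simple exclusion process (QSSEP) is extensive in the steady state. Mutual information also counts classical correlations. We prove that the entanglement itself is extensive: for any two distinct reservoir densities and any two disjoint macroscopic regions (finite unions of intervals), both the logarithmic negativity and the squashed entanglement obey a volume law. We give an exact formula for the negativity per site and for the spectral density of any region. When the system size tends to infinity and then the density difference $\Delta$ tends to zero, at fixed mean density in $(0,1)$, the squashed entanglement per site is asymptotic to $\frac{\pi^2}{2}g\Delta^2/\log(1/|\Delta|)$, with an explicit geometric factor $g$. The main tool is a lower bound on the squashed entanglement of any number-conserving fermionic state in terms of its two-point function. An explicit Gaussian extension shows that its constant is optimal.**

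## 1 Introduction

Two systems $A$ and $B$ can be correlated merely because they share classical randomness. Information theory discounts such correlations by conditioning on a third system $E$. This leads to the squashed entanglement [1],

$$
E_{\rm sq}(A:B)=\tfrac12\inf I(A:B|E),\qquad I(A:B|E)=S(AE)+S(BE)-S(ABE)-S(E),
$$

where $S$ is the von Neumann entropy and the infimum runs over all finite-dimensional extensions of the state $\rho_{AB}$. It vanishes exactly on separable states [2], and it lies between the distillable entanglement and the entanglement cost [1]. Because the size of $E$ is unrestricted, it can rarely be evaluated. A more tractable measure is the logarithmic negativity $\mathcal E(A:B)=\log\|\rho_{AB}^{T_B}\|_1$ [3].

In many-body physics, the growth of correlations with the system size distinguishes driven states from thermal ones. Gibbs states of local Hamiltonians satisfy an area law for the mutual information [4]. For current-carrying diffusive free fermions, Gullans and Huse [5] found volume laws for mutual information and entanglement by numerical and approximate methods. Fraenkel and Goldstein [6] obtained an extensive negativity between mirror regions of a ballistic wire with a scatterer.

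The open QSSEP [7] is a diffusive model in which exact results are available. Bernard and Hruza [8, 9] gave a variational principle for the spectra of sub-blocks of its correlation matrix and deduced a volume law for the mutual information. To our knowledge, explicit spectral densities have been given only for single intervals. More recent work treats the growth of entropies after a quench [10]. Since the steady state is mixed, these results do not tell us how much of its correlation is entanglement. The question is delicate at weak driving, where any single pair of modes, viewed as two qubits, is separable.

We strengthen the theorem of [8] in three ways. We solve the spectral problem for every finite union of intervals. We compute the negativity per site between any two such regions, and show that it is positive whenever a current flows. Finally, we prove a volume law for the squashed entanglement and find its exact behaviour near equilibrium.

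The negativity calculation builds on the formulas for Gaussian states in [11–13]. The squashed entanglement requires a new inequality, which also holds for non-Gaussian states. The earlier estimates that we know of for fermionic Gaussian states are upper bounds through the mutual information [14]. We shall see that at weak coupling the mutual information is too large by a diverging factor.

## 2 Results on entanglement in QSSEP

The steady state of the open QSSEP on $N$ sites is a random number-conserving Gaussian state. Its matrix of coherences $G_{ij}=\langle c_i^\dagger c_j\rangle$ satisfies $0\le G\le1$ and is distributed according to the unique stationary law of [7, 8]

$$
G\mapsto e^{i\,dH}Ge^{-i\,dH}-\tfrac{\kappa_a}{2}\{|1\rangle\langle1|,G-n_a\}\,dt-\tfrac{\kappa_b}{2}\{|N\rangle\langle N|,G-n_b\}\,dt. \tag{1}
$$

Here $dH=\sum_{j<N}|j\rangle\langle j+1|\,dW^j+\text{h.c.}$, with independent complex Brownian motions normalized by $dW^jd\overline W^j=dt$. The couplings $\kappa_a,\kappa_b>0$ and the densities $n_a,n_b\in[0,1]$ do not depend on $N$. We assume that $\Delta:=n_b-n_a\neq0$.

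A *region* is a finite union of intervals of positive length in $[0,1]$. It contains the site $j$ if it contains $j/N$. For disjoint regions $A,B$, we regard the reduced fermionic state as a density matrix on the product $\mathcal F_A\otimes\mathcal F_B$ of Fock spaces, with the modes of $A$ ordered first. For adjacent intervals this is also the reduced state of the Jordan–Wigner spin chain. We use the ordinary entanglement measures, without a superselection rule. Logarithms are natural, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Set

$$
g_{AB}=\int_Adx\int_Bdy\,\big(\min(x,y)-xy\big)>0 .
$$

For the cut $A=[0,c]$, $B=(c,1]$, this equals $c^2(1-c)^2/4$.

We begin with the spectrum. The map $G\mapsto n_a+\Delta G$ sends the model with densities $(0,1)$ to the general one, so it suffices to treat that case.

**Theorem 1 (spectrum).** *Let $(n_a,n_b)=(0,1)$. Let $I$ be a union of disjoint intervals of lengths $\ell_1,\dots,\ell_k$, with $T=1-\sum_j\ell_j>0$. Let $t_j$ be the length of the part of $[0,1]\setminus I$ to the left of the $j$-th interval, and set*

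$$
C(w)=\log\frac{w}{w-T}+\sum_j\frac{\ell_j}{w-t_j}.
$$

*For $0<\lambda<1$, the equation $C(w)=\log\frac{\lambda}{1-\lambda}-i\pi$ has at most one solution $w_\lambda$ in the upper half-plane. Put $w_\lambda=0$ if there is none. The eigenvalue counting measure of the block $G_I$, divided by $N$, converges weakly in probability to*

$$
d\mu_I(\lambda)=\frac{\operatorname{Im}w_\lambda}{\pi\lambda(1-\lambda)}\,d\lambda. \tag{2}
$$

*A point $\lambda\in(0,1)$ lies outside the support exactly when some $s\in(0,T)\setminus\{t_1,\dots,t_k\}$ satisfies*

$$
\log\frac\lambda{1-\lambda}=\log\frac s{T-s}+\sum_j\frac{\ell_j}{s-t_j},\qquad \sum_j\frac{\ell_j}{(s-t_j)^2}<\frac{T}{s(T-s)}. \tag{3}
$$

One scalar equation thus gives all Rényi entropies per site, for any number of intervals. For $I=[c,1]$, the inequality in (3) reads $s<c^2$. This recovers the edge $c/(c+(1-c)e^{1/c})$ found in [8].

To state the negativity formula, let $h$ be a small bounded complex function on $[0,1]$. Let $b$ be the solution close to the linear profile of

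$$
\Big(\frac1{b'}\Big)'=\frac{h}{1-hb},\quad b(0)=n_a,\quad b(1)=n_b,\qquad\text{and set}\quad F[h]=\int_0^1\log\frac{\Delta\,(1-hb)}{b'}\,dx. \tag{4}
$$

We need this functional at the complex step functions

$$
h_\theta=\frac{2}{1+e^{i\theta}}\,\mathbb I_A+\frac{2}{1-e^{-i\theta}}\,\mathbb I_B,\qquad0<\theta<\pi .
$$

**Theorem 2 (negativity).** *Let $\Delta\ne0$ and let $A,B$ be disjoint regions. For $h=rh_\theta$, both $b$ and $F$ continue analytically along $0\le r\le1$. With $F[h_\theta]$ defined in this way, in probability,*

$$
\frac{\mathcal E(A:B)}N\longrightarrow e_{AB}:=\frac1\pi\int_0^\pi\operatorname{Re}F[h_\theta]\,d\theta\ \ge\ \frac32\,g_{AB}\Delta^2. \tag{5}
$$

*If $n=(n_a+n_b)/2\in(0,1)$ is fixed and $\Delta\to0$, then*

$$
e_{AB}=\frac{2g_{AB}\Delta^2}{n^2+(1-n)^2}+O(|\Delta|^3). \tag{6}
$$

The profile $b$ is piecewise exponential or affine, so (4) reduces to finitely many scalar equations. For the cut at $c$, put $z_A=(1+e^{i\theta})/2$ and $z_B=(1-e^{-i\theta})/2$. Then

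$$
e_{AB}=\log|2\Delta|-\frac1\pi\int_0^\pi\big[c\log|u|+(1-c)\log|v|\big]\,d\theta ,
$$

where $u,v$ solve the following matching conditions, on the branch specified in Theorem 2:

$$
u(z_A-n_a)e^{-cu}=v(z_B-n_b)e^{(1-c)v},\qquad (z_A-n_a)e^{-cu}-(z_B-n_b)e^{(1-c)v}=z_A-z_B .
$$

Our main result concerns the squashed entanglement.

**Theorem 3 (squashed entanglement).** *Let $A,B$ be disjoint regions and let $\epsilon>0$.*

*(i) For every $\Delta\neq0$, with probability tending to one as $N\to\infty$,*

$$
\frac{E_{\rm sq}(A:B)}{N}\ge(1-\epsilon)\,\frac{\pi^2g_{AB}\Delta^2}{2\log\big(36/(g_{AB}\Delta^2)\big)} .
$$

*(ii) Fix $n=(n_a+n_b)/2\in(0,1)$. For every sufficiently small $\Delta\ne0$, with probability tending to one as $N\to\infty$, the ratio of $E_{\rm sq}(A:B)/N$ to*

$$
\frac{\pi^2}{2}\,\frac{g_{AB}\,\Delta^2}{\log(1/|\Delta|)} \tag{7}
$$

*lies in $[1-\epsilon,1+\epsilon]$.*

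The entanglement cost and the entanglement of formation are therefore extensive at every nonzero driving, even for distant regions. For comparison, expanding the entropies around $G=n$ gives the mutual information per site $g_{AB}\Delta^2/(n(1-n))+O(|\Delta|^3)$. The law (7) is smaller by a logarithm, and it does not depend on $n$.

## 3 Mathematical method

We identify a function $h$ with the diagonal matrix with entries $h(j/N)$. The dynamics enters only through the following statement.

**Proposition 4.** *Let $f,h$ be piecewise continuous, with $\|h\|_\infty$ small, and let $A,B$ be disjoint regions. In probability,*

$$
\frac1N\log\det(1-hG)\to F[h],\qquad \frac1N\operatorname{tr}f(1-hG)^{-1}\to\int_0^1\frac{f\,dx}{1-hb},\qquad\frac1N\|G_{AB}\|_2^2\to g_{AB}\Delta^2 .
$$

This is the variational principle of [8] for QSSEP, with one of its two fields eliminated. The functional is also a form of the one found by Derrida, Lebowitz and Speer for the classical process [15]. We claim no novelty for these limits. Appendix B derives them from (1), so that no scaling hypothesis on cumulants is needed.

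The passage from coherences to entanglement is independent of the model.

**Theorem 5.** *Let $\rho_{AB}$ be a state of finitely many fermionic modes that commutes with the total particle number. Let $\xi_k$ be the singular values of $G_{AB}=(\langle c_i^\dagger c_j\rangle)_{i\in A,j\in B}$.*

*(a) For every $L>0$,*

$$
E_{\rm sq}(A:B)\ge\frac{\pi^2}{2L}\sum_k\xi_k\,(\xi_k-3e^{-L})-\log2. \tag{8}
$$

*(b) Suppose also that the state is Gaussian, that $\eta\le G_A,G_B\le1-\eta$ with $\eta>0$, and that $\|G_{AB}\|\le\delta$. Then, as $\delta\to0$,*

$$
E_{\rm sq}(A:B)\le(1+o(1))\,\frac{\pi^2\,\|G_{AB}\|_2^2}{2\log(1/\delta)}+\log 2, \tag{9}
$$

*where $o(1)$ depends only on $\delta$ and $\eta$.*

Some additive constant is necessary in (8), since one weakly correlated pair can be separable. It is paid only once, however many pairs there are.

Suppose there are at most $N$ modes, and put $x=\|G_{AB}\|_2^2/N>0$. Then $\sum_k\xi_k\le N\sqrt x$, and the choice $e^{-L}=\sqrt x/6$ gives

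$$
E_{\rm sq}(A:B)\ge N\,\frac{\pi^2x}{2\log(36/x)}-\log2. \tag{10}
$$

**Proposition 6.** *For a number-conserving Gaussian state, let $\hat{\mathcal E}=\frac1\pi\int_0^\pi\log|\det(1-h_\theta G)|\,d\theta$. Then*

$$
|\mathcal E(A:B)-\hat{\mathcal E}|\le\tfrac12\log2,\qquad \hat{\mathcal E}\ge\tfrac32\|G_{AB}\|_2^2 .
$$

The quantity $\hat{\mathcal E}$ is the fermionic negativity of [16], and the inequality $\mathcal E\le\hat{\mathcal E}+\frac12\log 2$ is due to [17, 12]. Matsuda and Gong [13] expressed $\hat{\mathcal E}$ through a twisted characteristic polynomial and bounded it in terms of the off-diagonal block. We give a short derivation of the form that we need.

These statements apply to any ensemble of correlation matrices, and they have the following consequence.

**Corollary 7.** *For a sequence of number-conserving Gaussian states on at most $N$ modes, if one of $I(A:B)$, $\mathcal E(A:B)$, $E_{\rm sq}(A:B)$ and $\|G_{AB}\|_2^2$ is $o(N)$, then all four are.*

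## 4 Proofs

### 4.1 The lower bound in Theorem 5

Write $P_X$ for the parity of a set of modes $X$. Take any extension on $\mathcal F_A\otimes\mathcal F_B\otimes\mathcal H_E$ and average it with its conjugate by $P_AP_B$. The result $\rho$ is again an extension, and it is *even*, meaning that it commutes with $P_AP_B$. Each marginal has been replaced by an equal mixture of two unitarily equivalent states. Each entropy has thus increased by an amount in $[0,\log2]$, and $I(A:B|E)$ has changed by at most $2\log2$. It suffices to prove, for even $\rho$,

$$
I(A:B|E)\ge\frac{\pi^2}{L}\sum_k\xi_k(\xi_k-3e^{-L}). \tag{11}
$$

Choose orthonormal modes $a_k$ of $A$ and $b_k$ of $B$ with $\langle a_k^\dagger b_k\rangle=\xi_k$. For a set $X$ of these modes, let $\mathcal A_X$ be the full matrix algebra generated by them and by all operators on $\mathcal H_E$. Let $S_X$ be the entropy of the restriction of $\rho$ to $\mathcal A_X$. For disjoint sets define

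$$
I_\rho(X:Y|Z)=S_{XZ}+S_{YZ}-S_{XYZ}-S_Z .
$$

This is nonnegative by fermionic strong subadditivity [18]. That inequality is the monotonicity of relative entropy under the conditional expectation that deletes all Majorana monomials involving $Y$, and it is unaffected by the factor $\mathcal H_E$.

Jordan–Wigner strings between $A$ and $B$ occur only in the odd elements of $\mathcal A_B$, whose expectations vanish. Hence $I_\rho(A:B|\emptyset)=I(A:B|E)$. As in the proof of superadditivity in [1], the chain rule gives

$$
I(A:B|E)=\sum_{k,l}I_\rho(a_k:b_l|a_{<k}b_{<l})\ge\sum_kI_\rho(a_k:b_k|a_{<k}b_{<k}). \tag{12}
$$

**Lemma 8.** *Let $\rho$ be even. Let $\alpha,\beta$ be Majorana operators, with $\alpha^2=\beta^2=1$, of two distinct modes $a,b\notin Z$. Put $\varepsilon=|\langle\alpha\beta\rangle|$ and $\bar\rho=\frac12(\rho+\alpha\rho\alpha)$. For every $L>0$,*

$$
I_\rho(a:b|Z)-I_{\bar\rho}(a:b|Z)\ge\frac{\pi^2}{8L}\,\varepsilon\,(\varepsilon-6e^{-L}).
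$$

Apply the lemma to $\rho$ with $\alpha=a_k+a_k^\dagger$ and $\beta=i(b_k-b_k^\dagger)$. Then apply it to $\bar\rho$ with $\alpha'=i(a_k-a_k^\dagger)$ and $\beta'=b_k+b_k^\dagger$. Both times $\varepsilon=2\xi_k$, by number conservation and because $\alpha$ commutes with $\alpha'\beta'$. The remaining conditional mutual information is nonnegative, so (12) gives (11).

*Proof of Lemma 8.* We work in $\mathcal A_{abZ}$ and take densities with respect to the normalized trace $\tau$. A hat on a density denotes its restriction to $\mathcal N=\mathcal A_{aZ}$. By continuity we may assume $\rho>0$.

*Step 1: interpolation.* Let $\rho_s=\frac{1+s}2\rho+\frac{1-s}2\alpha\rho\alpha$ and $f(s)=I_{\rho_s}(a:b|Z)$. The restriction of $\rho_s$ to $\mathcal A_{bZ}$ does not depend on $s$, since $\alpha$ commutes with its even elements and its odd elements have zero expectation. Fix $0<s<1$ and write $\sigma=\rho_s$. From $\partial_s\rho_s=(\sigma-\alpha\sigma\alpha)/2s$ we get

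$$
2sf'(s)=\tau[(\sigma-\alpha\sigma\alpha)\log\sigma]-\tau[(\hat\sigma-\alpha\hat\sigma\alpha)\log\hat\sigma]. \tag{13}
$$

*Step 2: an integral of squared distances.* We use the resolvent method of Petz and of Carlen and Vershynina [19]. For $t>0$ define the inner product $\langle Y,Y'\rangle_t=\tau[Y^*(\sigma Y'+tY'\sigma)]$. Let $K_t$ solve $\sigma K_t+tK_t\sigma=\alpha\sigma$, so that $\langle Y,K_t\rangle_t=\tau(Y^*\alpha\sigma)$ for all $Y$. In an eigenbasis of $\sigma$, with $d$ the dimension,

$$
\|K_t\|_t^2=\frac1d\sum_{i,j}\frac{|\alpha_{ij}|^2\sigma_j^2}{\sigma_i+t\sigma_j},\qquad \int_0^\infty\Big(\|K_t\|_t^2-\frac1{1+t}\Big)dt=\frac1d\sum_{i,j}|\alpha_{ij}|^2\sigma_j\log\frac{\sigma_j}{\sigma_i}.
$$

The last expression is the first term of (13). Define $\hat K_t\in\mathcal N$ in the same way from $\hat\sigma$. On $\mathcal N$, neither the inner product nor the functional $Y\mapsto\tau(Y^*\alpha\sigma)$ changes when $\sigma$ is replaced by $\hat\sigma$. Hence $\hat K_t$ is the orthogonal projection of $K_t$ onto $\mathcal N$. Since $\|\beta\|_t^2=1+t$,

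$$
2sf'(s)=\int_0^\infty\|K_t-\hat K_t\|_t^2\,dt\ge\int_0^\infty\frac{|p(t)|^2}{1+t}\,dt,\qquad p(t):=\langle\beta,K_t-\hat K_t\rangle_t. \tag{14}
$$

*Step 3: anticommutation.* Write $\hat\sigma=\sum_i\lambda_i\Pi_i$ and decompose $\alpha=\sum_y\alpha_y$, where $\alpha_y=\sum_{\lambda_i/\lambda_j=e^y}\Pi_i\alpha\Pi_j$. Then

$$
\alpha_y^*=\alpha_{-y},\qquad\hat\sigma\alpha_y=e^y\alpha_y\hat\sigma,\qquad \hat K_t=\sum_y\frac{\alpha_y}{e^y+t}.
$$

The spectral projections $\Pi_i$ are even. Each $\alpha_y$ is therefore an odd element of $\mathcal N$, and *it anticommutes with $\beta$*. With $\nu_y=\tau(\sigma\beta\alpha_y)$, this gives $\nu_{-y}=-\overline{\nu_y}$ and

$$
p(t)=\tau(\sigma\beta\alpha)+(1-t)\,\tau(\sigma\beta\hat K_t)=\sum_y\frac{1+e^y}{t+e^y}\,\nu_y .
$$

The $\alpha_y$ are orthogonal for the inner product $\tau(\sigma Y^*Y')$. In the associated norm, $\|\beta\|=1$ and $\sum_ye^y\|\alpha_y\|^2=\sum_y\|\alpha_{-y}\|^2=1$. The Cauchy–Schwarz and Bessel inequalities yield

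$$
\sum_y\cosh(y/2)\,|\nu_y|=\sum_ye^{y/2}|\nu_y|\le1. \tag{15}
$$

*Step 4: Fourier transform.* Let $Q(x)=e^{x/2}p(e^x)$. Since $1/\cosh(x/2)=\int e^{i\omega x}\,d\omega/\cosh\pi\omega$, we have

$$
Q(x)=\sum_y\frac{\cosh(y/2)\,\nu_y}{\cosh\frac{x-y}2}=\int\varphi(\omega)e^{i\omega x}d\omega,\qquad|\varphi(\omega)|\le\frac1{\cosh\pi\omega}, \tag{16}
$$

where the bound comes from (15). Moreover $|Q(-x)|=|Q(x)|$. By (14) and Plancherel's theorem,

$$
2sf'(s)\ge\int\frac{|Q(x)|^2}{1+e^x}\,dx=\frac12\int|Q|^2dx=\pi\|\varphi\|_{L^2}^2 .
$$

On the other hand, $|Q(0)|=|\tau(\sigma\beta\alpha)|=s\varepsilon$. Splitting the integral in (16) at $|\omega|=L/\pi$ gives

$$
s\varepsilon\le\sqrt{2L/\pi}\,\|\varphi\|_{L^2}+\tfrac4\pi e^{-L}.
$$

Consequently

$$
2sf'(s)\ge\frac{\pi^2}{2L}\Big(s\varepsilon-\frac4\pi e^{-L}\Big)_+^2\ge\frac{\pi^2}{2L}\Big(s^2\varepsilon^2-\frac8\pi s\varepsilon e^{-L}\Big).
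$$

Divide by $2s$, integrate over $(0,1)$, and use $16/\pi<6$. ∎

### 4.2 The upper bound in Theorem 5

The estimate in Step 4 is nearly saturated when $\varphi$ is constant on $|\omega|\le L/\pi$. We construct an extension with this behaviour. Put $e^{-L}=\delta\log(1/\delta)$, so that $L\sim\log(1/\delta)$ and $\delta e^L\to0$. Define

$$
Q(x)=e^{-x^2}\,\frac{\sin(Lx/\pi)}{Lx/\pi},\qquad\mu(y)=\frac{Q(y+i\pi)+Q(y-i\pi)}{4\pi}.
$$

The function $\mu$ is real and satisfies $|\mu(y)|\le e^{L+\pi^2-y^2}$. Taking Fourier transforms shows that $Q(x)=\int\mu(y)\,dy/\cosh\frac{x-y}2$. With $s=\tanh(x/2)$, and using $Q(0)=1$, this becomes

$$
q(s):=\cosh(x/2)\,Q(x)=1+s\int\frac{r(y)\,dy}{1-s\tanh(y/2)},\qquad r(y)=\mu(y)\frac{\tanh(y/2)}{\cosh(y/2)}.
$$

We have $\int|r(y)|(1-|\tanh(y/2)|)^{-1}dy=O(e^L)$. Riemann sums therefore provide finitely many real numbers $r_k$ and $d_k\in(-1,1)$ such that

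$$
q_*(s):=1+s\sum_k\frac{r_k}{1-sd_k},\qquad \sup_{|s|<1}|q_*-q|\le\frac1L,\qquad\sum_k\frac{|r_k|}{1-|d_k|}=O(e^L). \tag{17}
$$

Let $\Gamma=2G-1$ on $A\cup B$. Factor $X=\Gamma_{AB}$ as $UV^*$ with $\|U\|^2=\|V\|^2=\|X\|\le2\delta$. For each $k$ add a set $E_k$ of modes, one for each column of $U$. Extend $\Gamma$ to a Hermitian matrix $\tilde\Gamma$ by

$$
\tilde\Gamma_{E_kE_l}=\delta_{kl}\,d_k,\qquad\tilde\Gamma_{AE_k}=\sqrt{|r_k|}\,U,\qquad\tilde\Gamma_{BE_k}=\operatorname{sgn}(r_k)\sqrt{|r_k|}\,V .
$$

For $|s|\le1$, the block of $1-s\tilde\Gamma$ on $E=\bigcup_kE_k$ is positive definite. Its Schur complement is

$$
\begin{pmatrix}D_A&-sq_*X\\-sq_*X^*&D_B\end{pmatrix},\qquad D_A=1-s\Gamma_A-s^2\sum_k\frac{|r_k|}{1-sd_k}\,UU^*,
$$

with the analogous formula for $D_B$. By (17), $\|q_*X\|=o(1)$ and $D_A,D_B\ge(1-o(1))\,d(s)$ uniformly, where $d(s)=1-(1-2\eta)|s|\ge2\eta$. Thus $1\pm\tilde\Gamma>0$ for small $\delta$, and $(1+\tilde\Gamma)/2$ defines a Gaussian state on $ABE$.

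A Gaussian state on $M$ modes has entropy

$$
M\log2-\sum_{j\ge1}\frac{\operatorname{tr}\Gamma^{2j}}{2j(2j-1)}=M\log2+\text{p.v.}\!\int_{-1}^1\log\det(1-s\Gamma)\,\frac{ds}{2s^2}.
$$

The conditional mutual information formed from the fermionic restrictions of our extension is therefore

$$
-\int_{-1}^1\log\det\big(1-s^2q_*^2\,D_A^{-1/2}XD_B^{-1}X^*D_A^{-1/2}\big)\frac{ds}{2s^2}\le(1+o(1))\frac{\|X\|_2^2}2\int_{-1}^1\frac{q_*^2}{d(s)^2}\,ds .
$$

Now $q^2ds=\frac12Q^2dx$, and $LQ^2/\pi^2$ is an approximate identity at $x=0$. The last integral is thus $(1+o(1))\pi^2/2L$. Replacing $q$ by $q_*$ does not alter this, because their $L^2$ distance is $o(L^{-1/2})$. Since $X=2G_{AB}$, we obtain the bound $(1+o(1))\pi^2\|G_{AB}\|_2^2/L$.

Finally, order the modes as $A,B,E$ and average the state with its conjugate by $P_E$. As in Section 4.1, this costs at most $2\log2$. The new state commutes with both $P_AP_B$ and $P_E$. Its fermionic restrictions to $AE$, $BE$ and $E$ then coincide with its tensor marginals. It is an ordinary extension of $\rho_{AB}$, and (9) follows. ∎

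### 4.3 Proposition 6 and Corollary 7

Let $\Gamma=2G-1$ and $J=\mathbb I_A-\mathbb I_B$ on $A\cup B$. Let $O_\pm$ be obtained from $\rho_{AB}$ by multiplying each Majorana operator of $B$ by $\pm i$ in its expansion. We use two published identities [11], [12, Sec. VI]. In a suitable basis of $\mathcal F_B$,

$$
\rho^{T_B}=\tfrac{1-i}2O_++\tfrac{1+i}2O_-,\qquad\log\|O_+\|_1=\tfrac12\log\det\tfrac{1+\Gamma^2}2+\sum_k\log\Big(\sqrt{\tfrac{1+x_k}2}+\sqrt{\tfrac{1-x_k}2}\Big),
$$

where the $x_k\in[-1,1]$ are the eigenvalues of $(1+\Gamma^2)^{-1}(J\Gamma+\Gamma J)$.

Since $O_-=P_BO_+P_B$, we also have $O_+=\frac{1+i}2\rho^{T_B}+\frac{1-i}2P_B\rho^{T_B}P_B$. The triangle inequality, applied in both directions, gives $|\mathcal E-\log\|O_+\|_1|\le\frac12\log2$.

Next use $\frac1\pi\int_0^\pi\log(1-x\cos\theta)\,d\theta=\log\frac{1+\sqrt{1-x^2}}2$. With $\zeta_\theta=J\cos\theta+i\sin\theta$, it gives

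$$
\log\|O_+\|_1=\frac1{2\pi}\int_0^\pi\log\det\big(1+\Gamma^2-\cos\theta\,\{J,\Gamma\}\big)\,d\theta=\frac1\pi\int_0^\pi\log|\det(\zeta_\theta-\Gamma)|\,d\theta. \tag{18}
$$

This equals $\hat{\mathcal E}$, because $\zeta_\theta-\Gamma=(1+\zeta_\theta)(1-h_\theta G)$ and $\int_0^\pi\log|e^{i\theta}-\gamma|\,d\theta=0$ for $\gamma\in[-1,1]$. The same identity shows that (18) vanishes when $\Gamma_{AB}=0$.

For the lower bound, we may assume by continuity that $Y_\pm=J\pm\Gamma$ are invertible. The matrix in the middle of (18) is $\sin^2\frac\theta2\,Y_+^2+\cos^2\frac\theta2\,Y_-^2$. Let $s_k$ be the singular values of $Y_-Y_+^{-1}$. Integrating over $\theta$ gives, for every unitary $W$,

$$
e^{\hat{\mathcal E}}=|\det Y_+|\prod_k\frac{1+s_k}2\ge\Big|\det\frac{Y_++WY_-}2\Big| .
$$

Let $V$ be the block off-diagonal part of $\Gamma$. The matrix $K=JV/3$ is anti-Hermitian, so we may take $W=(1+K)^{-1}(1-K)$. Then

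$$
\hat{\mathcal E}\ge\log|\det(1+V\Gamma/3)|-\log|\det(1+K)|\ge\Big(\frac13-\frac1{12}-\frac1{18}\Big)\|V\|_2^2 .
$$

Here we used $\operatorname{tr}V\Gamma=\|V\|_2^2$ and $|\operatorname{tr}(V\Gamma)^j|\le\|V\|_2^2$ for $j\ge2$. Since $\|V\|_2^2=8\|G_{AB}\|_2^2$ and $14/9>3/2$, Proposition 6 follows. ∎

For Corollary 7, suppose first that $\|G_{AB}\|_2^2$ is not $o(N)$. Then neither are the other three quantities, by (10), Proposition 6 and $I\ge2E_{\rm sq}$.

Conversely, suppose that $\|V\|_2^2=o(N)$. By the Hoffman–Wielandt inequality, deleting $V$ from a bounded Hermitian matrix changes the trace of a fixed continuous function of it by $o(N)$. Apply this to the entropy and to the integrand $\frac12\operatorname{tr}\log[(\Gamma-J\cos\theta)^2+\sin^2\theta]$ of (18). This integrand lies between $N\log\sin\theta$ and $N\log2$, so dominated convergence completes the proof. ∎

### 4.4 Application to QSSEP

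*Proof of Theorem 3.* Part (i) follows from (10) and Proposition 4. For (ii), note that $\|G-n\|\le|\Delta|/2$. The upper bound is (9) with $\delta=|\Delta|$ and $\eta=\frac12\min(n,1-n)$. The lower bound is (8) with $e^{-L}=|\Delta|/\log(1/|\Delta|)$, together with $\sum_k\xi_k\le\sqrt N\|G_{AB}\|_2$. In both cases Proposition 4 supplies the limit of $\|G_{AB}\|_2^2/N$. ∎

*Proof of Theorem 2.* Fix $\theta$ and write $h=h_\theta$. On $A\cup B$ we have $\operatorname{Im}(1/h)>0$. Let $\mathcal D$ be the union of a small disc around $0$ and a thin sector around the positive axis in which $\operatorname{Im}(1/(rh))>0$. This domain is simply connected. On it, $(1-rhG)^{-1}$ is locally bounded, uniformly in $N$ and $G$.

By Vitali's theorem, applied along almost surely convergent subsequences, the first two limits of Proposition 4 for $rh$ extend analytically to $\mathcal D$. For an interval $K\subset A\cup B$ on which $h$ is constant, let $M_K(r)$ be the second limit with $f=\mathbb I_K$. Its finite-$N$ approximations have no zeros. In the disc they are close to $|K|$, and in the sector they are $1/(rh)$ times a number with negative imaginary part. By Hurwitz's theorem, $M_K$ has no zeros.

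For small $r$, equation (4) says that $u=rhb'/(1-rhb)$ is constant wherever $h$ is, and that $b''=-ub'$. Take $K=[x_0,x_0+\ell]$ and $K'=K+\ell$ in the same interval of $A$ or $B$. Then

$$
e^{u\ell}=\frac{M_{K'}}{M_K},\qquad b'(x_0)=\frac{e^{u\ell}-1}{rhM_K}.
$$

Hence all values of $u$ continue to $\mathcal D$, and so do $b'(x)=b'(x_0)\exp(-\int_{x_0}^xu)$ and $b$. The identities $\int b'=\Delta$ and $u(1-rhb)=rhb'$ persist. They show that $b'$ and $1-rhb$ never vanish and that (4) still holds. So $F[rh]$ is analytic on $\mathcal D$, and it equals the limit of $N^{-1}\log\det(1-rhG)$.

The singular values of $\zeta_\theta-\Gamma$ and of $1+\zeta_\theta$ lie in $[\sin\theta,2]$. Thus $N^{-1}\log|\det(1-h_\theta G)|$ is bounded in modulus by $\log(2/\sin\theta)$. Dominated convergence and Proposition 6 give (5).

For (6), put $\gamma=2n-1$ and $X=\Gamma_{AB}$, so that $\|\Gamma-\gamma\|\le|\Delta|$. The diagonal blocks contribute zero to (18). A Schur complement gives

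$$
\hat{\mathcal E}=\frac1\pi\int_0^\pi\log\big|\det\big(1+(e^{i\theta}-\Gamma_A)^{-1}X(e^{-i\theta}+\Gamma_B)^{-1}X^*\big)\big|\,d\theta .
$$

Expanding the logarithm, we find

$$
\hat{\mathcal E}=\frac{\|X\|_2^2}\pi\operatorname{Re}\int_0^\pi\frac{d\theta}{1-\gamma^2+2i\gamma\sin\theta}+O(N|\Delta|^3)=\frac{\|X\|_2^2}{1+\gamma^2}+O(N|\Delta|^3).
$$

Since $\|X\|_2^2/N\to4g_{AB}\Delta^2$, this is (6). ∎

## 5 Conclusion

Any nonzero current in the open QSSEP produces extensive entanglement between any two macroscopic regions. By Corollary 7, the link with the mutual information is general: for number-conserving Gaussian fermions, a volume law for mutual information always comes with a volume law for entanglement. The lower bound (8) involves only the two-point function, so it can also be used for interacting systems.

Two questions remain open. We have determined the squashed entanglement per site only near equilibrium, and at finite driving we have only bounds. We have also not decided when the distillable entanglement is extensive. By (7), it is at most a vanishing fraction of the mutual information as $\Delta\to0$ at fixed $n\in(0,1)$.

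## Appendix A. Derivation of the spectrum of a region

We prove Theorem 1. Apply Proposition 4 with $h=\mathbb I_I/z$ and large $z$. The spectral measures converge to a measure $\mu_I$ on $[0,1]$, of mass $1-T$, with Cauchy transform $R(z)=\int_Idx/(z-b)$.

Equation (4) gives $((z-b)/b')'=\mathbb I_I-1$. Hence $(z-b)/b'=w-t(x)$ for a constant $w=w(z)$, where $t(x)=|[0,x]\setminus I|$. Integrating $b'/(z-b)$ and $(1/b')'$ over $[0,1]$ yields

$$
C(w)=\log\frac z{z-1},\qquad R(z)=\frac{w-T}{z-1}-\frac wz=\frac{w-Tz}{z(z-1)}. \tag{19}
$$

The second identity can be written as

$$
w(z)=z+\text{(real constant)}+\int\frac{\lambda(1-\lambda)}{\lambda-z}\,d\mu_I(\lambda). \tag{20}
$$

Thus $w$ extends to a map of the upper half-plane $\mathbb H$ into itself, and (19) holds throughout $\mathbb H$. The function $\log\frac z{z-1}$ maps $\mathbb H$ bijectively onto the strip $-\pi<\operatorname{Im}<0$. So $w$ takes values in $\Omega=\{w\in\mathbb H:\operatorname{Im}C(w)>-\pi\}$, and $Z=(1-e^{-C})^{-1}:\Omega\to\mathbb H$ is a left inverse.

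We describe $\Omega$ by a monotonicity argument of the kind used by Biane [20]. In the coordinates $w/(T-w)=re^{i\phi}$, with $0<\phi<\pi$, it is the set where

$$
\frac{\sin\phi}\phi\sum_j\frac{\ell_jTr}{|(T-t_j)re^{i\phi}-t_j|^2}<1 .
$$

The left side decreases in $\phi$. It tends to zero as $\phi\to\pi$, locally uniformly in $r$. Hence $\Omega$ is connected. The identity $w\circ Z=\mathrm{id}$ holds on the open set $w(\mathbb H)$, so it holds on all of $\Omega$. Thus $w:\mathbb H\to\Omega$ is a conformal bijection.

Since $Z\to\infty$ at infinity, $w$ is bounded on bounded sets. By (20), $\mu_I$ is absolutely continuous on $(0,1)$, with density $\operatorname{Im}w(\lambda+i0)/(\pi\lambda(1-\lambda))$. A nonreal boundary value solves $C(w)=\log\frac\lambda{1-\lambda}-i\pi$. Conversely, let $w_0\in\mathbb H$ solve this equation. By the open mapping theorem, every $z\in\mathbb H$ near $\lambda$ has a $Z$-preimage near $w_0$. Therefore $w(\lambda+i0)=w_0$, which also proves uniqueness.

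There are no atoms at the endpoints. Indeed, $C$ is a monotone bijection of $(-\infty,0)$ onto itself. Following (19) along the negative axis gives $w(0^-)=0$, so $zR(z)\to0$ as $z\to0^-$. In the same way $w(1^+)=T$, so $(z-1)R(z)\to0$ as $z\to1^+$. This proves (2).

Finally, suppose that $\lambda\in(0,1)$ is outside the support. By (20), $w$ is real analytic near $\lambda$ with $w'>0$. The first identity in (19) forces $s=w(\lambda)$ to lie in $(0,T)\setminus\{t_j\}$. That identity and its derivative give (3). Conversely, (3) says that $Z$ extends analytically to $s$, with $Z(s)=\lambda$ and $Z'(s)>0$. Its local inverse maps nearby points of $\mathbb H$ into $\Omega$. So $w$ has real boundary values near $\lambda$. ∎

## Appendix B. Derivation of the variational formula from the dynamics

We prove Proposition 4. The substitution $h\mapsto\Delta h/(1-n_ah)$ reduces it to $(n_a,n_b)=(0,1)$.

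**The limiting equations.** By the implicit function theorem, the solution $b\in W^{2,\infty}$ of (4) is analytic in small $h\in L^\infty$. The integral defining $F$ is stationary in $b$, so $\delta F/\delta h=-m$ with $m=b/(1-hb)$. Write $m=\sum_{n\ge1}m_n[h]$, where $m_n$ is homogeneous of degree $n-1$. In particular,

$$
m_1=x,\qquad m_2[h](x)=x^2h(x)+\int_0^1(\min(x,y)-xy)\,h(y)\,dy.
$$

Let $h\in C_c^\infty(0,1)$ and $a=h/(1-hb)$. Using $b''=-ab'^2$, we find

$$
\int(h''m+h'^2m^2)=-\int\frac{h'b'}{(1-hb)^2}=-\int(ab')'=0. \tag{21}
$$

The matrix counterpart of $m_n$ is $M_n[h]=G(hG)^{n-1}$. Polarize both in $h$ and define the symmetric multilinear form

$$
D(h_1,\dots,h_n)=\frac1N\operatorname{tr}\big[h_1M_n(h_2,\dots,h_n)\big]-\int h_1\,m_n(h_2,\dots,h_n).
$$

We prove two statements by induction on $n$.

- **(a)** $D\to0$ in mean square for all piecewise continuous $h_1,\dots,h_n$.
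- **(b)** $N^{-1}\sum_j\mathbb E|M_n[h]_{jj}-m_n[h](j/N)|^2\to0$ for real $h\in C_c^\infty(0,1)$.

Proposition 4 follows from (a) by summing geometrically bounded series, and from $\|G_{AB}\|_2^2=\operatorname{tr}\mathbb I_AM_2[\mathbb I_B]$.

**Stationarity.** Let $\sigma$ run over the Pauli matrices $\sigma^x,\sigma^y$ of all bonds $(j,j+1)$. Let $X_\sigma$ be the derivative along $G\mapsto e^{it\sigma}Ge^{-it\sigma}$. The generator $\mathcal L$ of (1) is $\frac14\sum_\sigma X_\sigma^2$ plus the boundary drift. If a polynomial $Y(G)$ satisfies $N^2\mathcal LY=-\lambda Y+R$ with $\lambda$ real, then $\mathbb E\mathcal L|Y|^2=0$ gives

$$
\lambda\,\mathbb E|Y|^2=\operatorname{Re}\mathbb E[\bar YR]+\frac{N^2}4\sum_\sigma\mathbb E|X_\sigma Y|^2. \tag{22}
$$

Rotating $G$ amounts to rotating $h$ backwards. The commutator $-i[\sigma,h]$ is $\pm(h_{j+1}-h_j)$ times the other Pauli matrix of the bond. Also, $-\frac14\sum_\sigma[\sigma,[\sigma,h]]$ is the discrete Laplacian of $h$.

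**Proof of (a), given (b) at lower orders.** For real $h\in C_c^\infty(0,1)$, the boundary drift annihilates $\operatorname{tr}(hG)^n$ when $N$ is large. Differentiating twice gives

$$
N^2\mathcal LD(h,\dots,h)=\frac nN\sum_j\Big[h''(\tfrac jN)(M_n)_{jj}+h'(\tfrac jN)^2\sum_{k=1}^{n-1}(M_k)_{jj}(M_{n-k})_{j+1,j+1}\Big]+O(1/N).
$$

By (b) at lower orders, (21) and polarization,

$$
N^2\mathcal LD(h_1,\dots,h_n)=\sum_kD(h_1,\dots,h_k'',\dots,h_n)+o(1) \tag{23}
$$

in mean, for $h_k\in C_c^\infty(0,1)$. Moreover $X_\sigma D=O(N^{-2})$, so the last term of (22) is $O(1/N)$ for $Y=D$.

We next control $D$ near the ends. The mean of (1) gives $\mathbb EG_{jj}=j/N+O(1/N)$. For $\|h\|_\infty\le1$, the inequality $0\le G\le1$ implies

$$
|(M_n)_{jj}|\le G_{jj}^{1/2},\qquad|(M_n-hM_{n-1})_{jj}|\le(1-G_{jj})^{1/2},
$$

with the convention $hM_0=hm_0=1$. The boundary conditions for $b$ give $m_n=O(x)$ and $m_n-hm_{n-1}=O(1-x)$. Together with (b) at order $n-1$ and polarization, these bounds yield

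$$
\limsup_N\mathbb E|D(f,h_2,\dots,h_n)|\le C_n\int|f|\sqrt{x(1-x)}\,dx \tag{24}
$$

for smooth compactly supported arguments with $\|h_k\|_\infty\le1$.

Take $h_k=\chi_\epsilon(x)\sin(\pi p_kx)$, with integers $p_k\ge1$. Here $\chi_\epsilon\in C_c^\infty(0,1)$ is a standard cutoff at scale $\epsilon$, equal to one on $[\epsilon,1-\epsilon]$. The function $h_k''+\pi^2p_k^2h_k$ is $O(1/\epsilon)$ and is supported within $\epsilon$ of the ends. Equations (22)–(24), with $\lambda=\pi^2\sum_kp_k^2$, give $\limsup_N\mathbb E|D|^2=O(\sqrt\epsilon)$.

We also have the deterministic bound $\limsup_N|D|\le C_n\|h_1\|_{L^1}\prod_{k>1}\|h_k\|_\infty$. It allows us to remove the cutoff. It then allows us to approximate piecewise continuous functions, boundedly and in $L^1$, by sine polynomials. This proves (a).

**Proof of (b), given (a) at the same order.** Fix $h$ and put $M=M_n[h]$. Let $R_\sigma,R'_\sigma$ be the first two derivatives of $M_n[e^{-it\sigma}he^{it\sigma}]$ at $t=0$. Then

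$$
X_\sigma M=i[\sigma,M]+R_\sigma,\qquad X_\sigma^2M=-[\sigma,[\sigma,M]]+2i[\sigma,R_\sigma]+R_\sigma'. \tag{25}
$$

The trace norms of $R_\sigma$, $R'_\sigma$ and $\sum_\sigma R_\sigma'$ are $O(1/N)$. For the sum, we use that the discrete Laplacian of $h$ has trace norm $O(1/N)$.

We first show that the entries next to the diagonal are small. Let $A_r=N^{-1}\sum_j\mathbb E|M_{j,j+r}|^2$, and apply stationarity to this quadratic expression for fixed $r\ge2$. The boundary drift and the terms containing $R_\sigma$ or $R_\sigma'$ contribute $O(1/N)$. When $|i-k|\ge2$, no bond contains both indices, so the commutator terms act on $|M_{ik}|^2$ as the discrete Laplacian in $(i,k)$. Hence

$$
A_{r+1}-2A_r+A_{r-1}=O(1/N),\qquad\sum_rA_r\le\|h\|_\infty^{2n-2}.
$$

Every subsequential limit of $(A_r)_{r\ge1}$ is affine and summable, and is therefore zero. In particular $A_1\to0$.

Now fix a real $\chi\in C_c^\infty(0,1)$, and let $Y_p=N^{-1}\sum_j\chi(j/N)e^{2\pi ipj/N}M_{jj}$. The boundary drift annihilates $Y_p$. Uniformly for $1\le|p|\le N/2$, equation (25) and summation by parts give

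$$
N^2\mathcal LY_p=-4N^2\sin^2(\pi p/N)\,Y_p+O(|p|),\qquad N^2\sum_\sigma\mathbb E|X_\sigma Y_p|^2\le\frac{C(p^2A_1+1)}N .
$$

By (22), $\mathbb E|Y_p|^2\le C(p^{-2}+A_1/N)$. The modes with $K<|p|\le N/2$ therefore have total mean square at most $C(1/K+A_1)$. By (a), each fixed mode converges to the corresponding Fourier coefficient of $\chi m_n$. Parseval's identity now proves (b) with the weight $\chi^2$. Since $M$ and $m_n$ are bounded and $\chi$ is arbitrary, (b) follows. ∎
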